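# Quasiconvexity and the coincidence of limiting and approximate subdifferentials of Lipschitz integral functionals on $W^{1,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani and Thibault showed that the limiting and approximate subdifferentials of a Lipschitz integral functional on $L^1$ agree on a dense set exactly when the integrand is convex. We extend this theorem to $\int_\Omega f(x,u,\nabla u)\,dx$ on $W^{1,1}(\Omega,\mathbf R^m)$, $\Omega\subset\mathbf R^n$, with $f$ measurable in $x$ and globally Lipschitz in the other variables. Agreement on a dense set always forces agreement everywhere, and it forces $f$ to be quasiconvex in Morrey's sense. Quasiconvexity is sufficient under a continuity condition in $x$ and a nondegeneracy condition, the latter being satisfied when $f$ is bounded below. Neither condition can be omitted in general, and neither is needed if $\min(m,n)=1$ or for autonomous integrands on $W_0^{1,1}$. Under the same conditions, and for $f$ independent of $u$, we compute both subdifferentials at every point and determine the points where they agree.

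**Key Words.** Limiting subdifferential, Approximate subdifferential, Multiple integral, Quasiconvexity, Bolza functional.

**AMS subject classification.** 49J52, 49J45.

## 1 Introduction

The basic functional of the calculus of variations is

$$J(u):=\int_\Omega f(x,u(x),\nabla u(x))\,dx,\qquad u:\Omega\subset\mathbf R^n\to\mathbf R^m. \tag{1}$$

When $f$ is Lipschitz in its last two variables, $J$ is Lipschitz on $W^{1,1}$. This space is not Asplund, so the limiting subdifferential $\partial_LJ$ may be smaller than the approximate subdifferential $\partial_AJ$, and may even be empty. Our purpose is to determine when the two agree.

Jourani and Thibault [18] studied this question for Lipschitz functionals $I_f(y)=\int_Tf(t,y(t))\,d\mu$ on a separable atomless $L^1$ space. They proved that the subdifferentials differ at points along which the integrand is almost nowhere regular. They also proved that the subdifferentials agree on a dense set if and only if the integrand is convex. Up to an isomorphism, this is the case of (1) in which $n=1$ and $f$ does not depend on $u$. Their proofs rest on Giner's formula for $\partial_AI_f$ [11] and on Chieu's theorem [5], which identifies $\partial_LI_f$ with the Fréchet and Fenchel subdifferentials.

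The theory on Lebesgue spaces has been developed further by Penot [26], Giner [12], Giner and Penot [13], Mehlitz and Wachsmuth [21] and, for Clarke's subdifferential, Evgeniev [9]. These works use the possibility of modifying a function freely on a measurable set, which gradients do not allow when $n>1$. For (1) one has Clarke's Euler inclusion [6], the necessity of quasiconvexity at strong minimizers [22] and, for $n=1$, the Euler and Weierstrass conditions of Ioffe and Rockafellar [17]. We know of no earlier description of $\partial_LJ$ on $W^{1,1}$ for multiple integrals.

Two conditions, stated in Section 2, enter our results. Condition (H) is a continuity assumption in $x$ for large gradients. Condition (N) asks that each Fréchet $\varepsilon$-subdifferential of $J$ be nonempty somewhere. It holds if $f$ is bounded below, and when it fails $\partial_LJ$ is empty everywhere. For globally Lipschitz integrands we prove the following.

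- Without further assumptions, coincidence on a dense set implies coincidence everywhere, and it implies Morrey's quasiconvexity [24] of $f(x,z,\cdot)$. Under (H) and (N), it is equivalent to quasiconvexity (Theorem 6.1).
- Under (H) and (N), $\partial_LJ(u)\ne\emptyset$ if and only if $f(x,u(x),\cdot)$ is quasiconvex at $\nabla u(x)$ for a.e. $x$ (Theorem 4.1).
- Under (H) and (N), and for $f$ independent of $u$, both subdifferentials are given by exact pointwise formulas. These yield a necessary and sufficient condition for coincidence at a fixed point (Theorem 5.1).

Neither condition is needed if $\min(m,n)=1$, so the two results of [18] quoted above are special cases. For vector-valued multiple integrals the picture is different: Chieu's identity fails, and coincidence can occur at nonregular points. We obtain no pointwise formula when $f$ depends nonsmoothly on $u$.

Quasiconvex integrals of linear growth have a well-developed lower semicontinuity theory [3, 10, 20, 4]. We borrow from it the blow-up method of Fonseca and Müller [10]. We also use the cut-off construction behind Alberti's Lusin theorem [2].

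Section 2 fixes the notation. Section 3 gives a criterion for $\partial_L=\partial_A$ in separable Banach spaces. Sections 4, 5 and 6 treat nonemptiness, coincidence at a fixed point and coincidence on a dense set, and Section 6 also contains the counterexamples. Section 7 deals with Bolza functionals and returns to $L^1$.

## 2 Background

Let $X$ be a separable Banach space and let $\Phi:X\to\mathbf R$ be Lipschitz. The Fréchet $\varepsilon$-subdifferential is

$$\partial^F_\varepsilon\Phi(x)=\Big\{x^*\in X^*:\liminf_{h\to0}\frac{\Phi(x+h)-\Phi(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

The limiting subdifferential $\partial_L\Phi(x)$ consists of the weak-star limits of sequences $x_k^*\in\partial^F_{\varepsilon_k}\Phi(x_k)$ with $x_k\to x$ and $\varepsilon_k\downarrow0$; see [23]. If $\Psi$ is $\varepsilon'$-Lipschitz, then $\partial^F_\varepsilon(\Phi+\Psi)\subset\partial^F_{\varepsilon+\varepsilon'}\Phi$.

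The letter $M$ always denotes a finite dimensional subspace of $X$. The sets $\partial^F_\varepsilon\Phi(y)$, $\varepsilon\le1$, are uniformly bounded, so separability gives the following two facts.

**(F1)** $\partial_L\Phi(x)\ne\emptyset$ if and only if $x\in\operatorname{cl}\operatorname{Dom}\partial^F_\varepsilon\Phi$ for every $\varepsilon>0$. In particular $\operatorname{Dom}\partial_L\Phi$ is closed.

**(F2)** If for all $M$ and $\varepsilon>0$ there is $y\in B(x,\varepsilon)$ such that $\partial^F_\varepsilon\Phi(y)$ meets $x^*+M^\perp$, then $x^*\in\partial_L\Phi(x)$.

Ioffe's definition [15, 16] of the approximate subdifferential uses Dini $\varepsilon$-subgradients of restrictions to finite dimensional affine subspaces. For Lipschitz functions it reads as follows.

**(F3)** $x^*\in\partial_A\Phi(x)$ if and only if for all $M$ and $\varepsilon>0$ there are $y\in B(x,\varepsilon)$ and $\rho>0$ with

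$$\Phi(y+l)\ge\Phi(y)+\langle x^*,l\rangle-\varepsilon\|l\|\qquad\forall l\in M,\ \|l\|\le\rho. \tag{2}$$

We write $\Phi^\circ$ and $\partial_C\Phi$ for Clarke's directional derivative and subdifferential, and $\partial^{\rm Fen}$ for the Fenchel subdifferential. One has $\partial_L\Phi\subset\partial_A\Phi\subset\partial_C\Phi$, and $\partial_A\Phi(x)$ is never empty [15, 16].

From Section 4 on, $\Omega\subset\mathbf R^n$ is a bounded Lipschitz domain and $X$ is a closed subspace of $W^{1,1}(\Omega,\mathbf R^m)$, normed by $\|u\|=\|u\|_1+\|\nabla u\|_1$. We assume that $X$ contains $C_c^\infty(\Omega,\mathbf R^m)$ and is stable under multiplication by functions in $C^\infty(\mathbf R^n)$. This covers $W^{1,1}$, $W^{1,1}_0$ and mixed boundary conditions. The embedding of $X$ into $L^1$ is compact.

Put $\mathbf M=\mathbf R^{m\times n}$. The function $f:\Omega\times\mathbf R^m\times\mathbf M\to\mathbf R$ is measurable in $x$, with $f(\cdot,0,0)\in L^1$ and

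$$|f(x,z,\xi)-f(x,z',\xi')|\le\gamma\,(|z-z'|+|\xi-\xi'|).$$

The functional $J:X\to\mathbf R$ is given by (1).

A *Lipschitz integrand* is a function $F:\Omega\times\mathbf M\to\mathbf R$ that is measurable in $x$ and $\gamma_F$-Lipschitz in $\xi$ for some constant $\gamma_F$, with $F(\cdot,0)\in L^1$. For $u\in X$, an example is

$$f_u(x,\xi):=f(x,u(x),\nabla u(x)+\xi).$$

Let $Y=(-\frac12,\frac12)^n$. For a Lipschitz function $g$ on $\mathbf M$, set

$$Qg(\xi)=\inf\Big\{\int_Yg(\xi+\nabla\varphi)\,dy:\ \varphi\in C_c^\infty(Y,\mathbf R^m)\Big\}.$$

By scaling and density, one may instead average over any cube and use test functions in $W_0^{1,1}$. The operation $Q$ is monotone and concave, and $Qg\le g$. The function $Qg$ is either identically $-\infty$ or Lipschitz with the same constant as $g$.

We call $g$ *quasiconvex at* $\xi$ if $Qg(\xi)=g(\xi)$, and *quasiconvex* if this holds for all $\xi$. A finite $Qg$ is quasiconvex, and when $\min(m,n)=1$ quasiconvexity is convexity [7, 19]. For integrands, $Q$ and the pointwise subdifferentials act on the variable $\xi$. Countably many $\varphi$ suffice in the infimum, so $QF$ is measurable in $x$.

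A Lipschitz integrand $F$ is *admissible* if $\min(m,n)=1$, or if the following holds. For every $\eta>0$, almost all of $\Omega$ is covered by open sets $U\subset\Omega$ on each of which

$$|F(x,\xi)-g(\xi)|\le\eta|\xi|+a(x)\qquad\text{for a.e. }x\in U\text{ and all }\xi, \tag{3}$$

for some function $g$ and some $a\in L^1(U)$. This is the case if $|F(x,\xi)-F(x',\xi)|\le\omega(|x-x'|)(1+|\xi|)$ for a modulus of continuity $\omega$. Admissibility survives perturbations bounded by an integrable function of $x$. It also survives the addition of $e(x)|\xi|$, where $e$ is bounded and locally constant off a closed null set.

We shall use three conditions.

**(H)** The integrand $f(\cdot,0,\cdot)$, and hence every $f_u$, is admissible.

**(N)** $\operatorname{Dom}\partial^F_\varepsilon J\ne\emptyset$ for every $\varepsilon>0$.

**(Q$_u$)** For a.e. $x$, the function $f(x,u(x),\cdot)$ is quasiconvex at $\nabla u(x)$.

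## 3 Weak lower semicontinuity and the two subdifferentials

In this section $X$ is any separable Banach space and $\Phi$ is Lipschitz on $X$. We say that $\Phi$ has *property* (W) *on* $S\subset X$ if for every $\varepsilon>0$ there is $r>0$ such that

$$\liminf_i\Phi(y+h_i)\ge\Phi(y)-\varepsilon\limsup_i\|h_i\|$$

for all $y\in S$ and all weakly null nets $(h_i)$ with $\|h_i\|\le r$.

**Theorem 3.1** *If $\Phi$ has property* (W) *on $\{x\}$, then $\partial_L\Phi(x)\neq\emptyset$. If it has property* (W) *on a neighbourhood of $x$, then $\partial_L\Phi(x)=\partial_A\Phi(x)$.*

The proof uses a penalization lemma, which will serve again in Section 5.

**Lemma 3.1** *Let $\Psi$ be Lipschitz on $X$, let $C\subset X$ be closed and bounded, and let $\theta\in\mathbf R$. Suppose that:*

*(a) some net $(h_i)$ in $C$ converges weakly to a point of $M$ and satisfies $\limsup\Psi(h_i)<\theta$;*

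*(b) every net $(h_i)$ in the boundary of $C$ that converges weakly to a point of $M$ satisfies $\liminf\Psi(h_i)\ge\theta$.*

*Then for each $\varepsilon>0$ there is $h\in C$ with $\partial^F_\varepsilon\Psi(h)\cap M^\perp\ne\emptyset$.*

**Proof.** Choose $\theta'<\theta$ larger than the upper limit in (a). For a finite set $\Gamma\subset M^\perp$, put

$$\Psi_\Gamma=\Psi+\sum_{x^*\in\Gamma}\langle x^*,\cdot\rangle^2.$$

By (a), $\inf_C\Psi_\Gamma<\theta'$. Ekeland's principle [8] gives $h_\Gamma\in C$ with $\Psi_\Gamma(h_\Gamma)<\theta'$ that minimizes $\Psi_\Gamma+\varepsilon\|\cdot-h_\Gamma\|$ over $C$.

Order the sets $\Gamma$ by inclusion. The quadratic term at $h_\Gamma$ is at most $\theta'-\inf_C\Psi$, and $\Gamma$ eventually contains any given multiple of any $x^*\in M^\perp$. Hence $\langle x^*,h_\Gamma\rangle\to0$ for all $x^*\in M^\perp$.

If $P$ is a continuous projection onto $M$, it follows that $h_\Gamma-Ph_\Gamma\to0$ weakly. So a subnet of $(h_\Gamma)$ converges weakly to a point of $M$. By (b), some $h_\Gamma$ is interior to $C$. At this point,

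$$-2\sum_{x^*\in\Gamma}\langle x^*,h_\Gamma\rangle x^*\in\partial^F_\varepsilon\Psi(h_\Gamma)\cap M^\perp.\qquad■$$

**Proof of Theorem 3.1.** Let (W) hold on $S$, fix $\varepsilon>0$, and take the corresponding $r$. Suppose that (2) holds with $\rho\le\min(\varepsilon,r/2)$, and that $y+l\in S$ for all $l\in M$ with $\|l\|\le\rho$. Put

$$\Psi(h)=\Phi(y+h)-\Phi(y)-\langle x^*,h\rangle+4\varepsilon\|h\|.$$

If $\|h_i\|=\rho$ and $h_i\to l\in M$ weakly, then $\|l\|\le\rho$ and $\|h_i-l\|\le2\rho$. By (W) and (2),

$$\liminf\Psi(h_i)\ge-2\varepsilon\rho-\varepsilon\rho+4\varepsilon\rho=\varepsilon\rho>\Psi(0).$$

Apply Lemma 3.1 on the closed ball of radius $\rho$, with $\theta=\varepsilon\rho$. It gives $h$ with $\|h\|\le\varepsilon$ such that $\partial^F_{5\varepsilon}\Phi(y+h)$ meets $x^*+M^\perp$.

Taking $M=\{0\}$, $y=x$ and $x^*=0$ proves the first assertion, by (F1). For the second, let $x^*\in\partial_A\Phi(x)$, take $\varepsilon$ so small that $B(x,2\varepsilon)\subset S$, choose $y$ by (F3), and apply (F2). ■

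## 4 Nonemptiness of the limiting subdifferential

We return to the functional (1).

**Theorem 4.1** *If $\partial_LJ(u)\ne\emptyset$, then* (N) *and* (Q$_u$) *hold. Under* (H) *the converse is true.*

Call a bounded weakly null net $(h_i)$ in $X$ a *test net* if, for every Lipschitz integrand $F$, the measures $[F(x,\nabla h_i)-F(x,0)]\,dx$ converge weak-star in $C(\overline\Omega)^*$. Denote the limit by $\mu[F]$, and let $\lambda$ be the limit obtained for $F(x,\xi)=|\xi|$. By Tychonoff's theorem, every bounded weakly null net has a test subnet. Superscripts $a$ and $s$ denote the absolutely continuous and singular parts with respect to Lebesgue measure.

The map $F\mapsto\mu[F]$ is linear, and $|\mu[F]|\le\gamma_F\lambda$. If $|F-F'|\le a(x)$ with $a\in L^1$, then $|\mu[F]-\mu[F']|\le2a\,dx$, so $\mu^s[F]=\mu^s[F']$. Thus $\mu^s[f_u]$ does not depend on $u$, and

$$\big|\mu[f_u]-\mu[f_w]\big|(\overline\Omega)\le2\gamma\|u-w\|. \tag{4}$$

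By compactness, $h_i\to0$ in $L^1$. Hence $\|h_i\|\to\lambda(\overline\Omega)$ and $J(u+h_i)\to J(u)+\mu[f_u](\overline\Omega)$.

Let $\phi\in C^\infty(\mathbf R^n,[0,1])$. Then $\phi h_i\to0$ weakly in $X$, and $\nabla(\phi h_i)-\phi\nabla h_i\to0$ in $L^1$. Since

$$|F(x,\phi\xi)-\phi F(x,\xi)-(1-\phi)F(x,0)|\le2\gamma_F\,\phi(1-\phi)|\xi|,$$

we obtain $\|\phi h_i\|\to\int\phi\,d\lambda$ and

$$\limsup_i\int_\Omega[F(x,\nabla(\phi h_i))-F(x,0)]\,dx\le\int\phi\,d\mu[F]+2\gamma_F\int\phi(1-\phi)\,d\lambda. \tag{5}$$

**Lemma 4.1** *(a) If $\partial^F_{\varepsilon'}J(w)\neq\emptyset$ and $\varepsilon>\varepsilon'$, then $\mu^a[f_w]\ge-\varepsilon\lambda^a$ for every test net.*

*(b) If $\partial_LJ(u)\ne\emptyset$, then $\mu^a[f_u]\ge0$ for every test net.*

*(c) Under* (N), *for each $\varepsilon>0$ there is $r>0$ such that $\mu^s[f_u]\ge-\varepsilon\lambda^s$ for all $u\in X$ and all test nets with $\lambda(\overline\Omega)\le r$.*

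**Proof.** Let $w^*\in\partial^F_{\varepsilon'}J(w)$ and $\varepsilon>\varepsilon'$. Choose $r_0>0$ such that

$$J(w+h)\ge J(w)+\langle w^*,h\rangle-\varepsilon\|h\|\qquad\text{for }\|h\|\le r_0.$$

If $\int\phi\,d\lambda<r_0$, we may insert $h=\phi h_i$ for large $i$. Then (5) gives

$$\int\phi\,d\mu[f_w]+2\gamma\int\phi(1-\phi)\,d\lambda\ge-\varepsilon\int\phi\,d\lambda.$$

Letting $\phi\to\mathbf 1_B$ in $L^1(\lambda)$, we get

$$\mu[f_w](B)\ge-\varepsilon\lambda(B)\qquad\text{for every Borel set }B\text{ with }\lambda(B)<r_0.$$

Off a Lebesgue null set the measure $\lambda$ is atomless, so there every Borel set splits into finitely many such sets $B$. This proves (a). Assertion (b) follows from (a), (4) and (F1).

For (c), use (N) to choose $w$ with $\varepsilon'=\varepsilon/2$, and take $r=r_0/2$. The last inequality then holds for every Lebesgue null Borel set $B$, and $\mu^s[f_u]=\mu^s[f_w]$. ■

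The next lemma is the classical construction of recovery sequences by periodic oscillations [7].

**Lemma 4.2** *Let $F$ be a Lipschitz integrand and let $\alpha>\int_\Omega QF(x,0)\,dx$. There is a sequence $(w_k)$ in $C_c^\infty(\Omega,\mathbf R^m)$, weakly null in $X$ and with uniformly bounded gradients, such that*

$$\lim_k\int_\Omega F(x,\nabla w_k)\,dx<\alpha,\qquad\lim_k\int_\Omega F'(x,\nabla w_k)\,dx\ge\int_\Omega QF'(x,0)\,dx$$

*for every Lipschitz integrand $F'$. In particular, if $\mu^a[F]\ge0$ for every test net, then $QF(x,0)=F(x,0)$ a.e.*

**Proof.** Let $\varphi_1=0,\varphi_2,\dots$ be $W^{1,1}$-dense in $C_c^\infty(Y,\mathbf R^m)$, and put $c_j(x)=\int_YF(x,\nabla\varphi_j(y))\,dy$. By monotone convergence, $\int_\Omega\min_{j\le N}c_j<\alpha$ for some $N$. Approximating the corresponding measurable partition, we find finitely many disjoint cubes $K_\nu\Subset\Omega$ and indices $j(\nu)$ with

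$$\sum_\nu\int_{K_\nu}c_{j(\nu)}\,dx+\int_{\Omega\setminus\bigcup K_\nu}F(x,0)\,dx<\alpha.$$

Divide $K_\nu$ into $k^n$ equal cubes. On such a cube $x'+sY$, put $w_k(x)=s\varphi_{j(\nu)}((x-x')/s)$, and put $w_k=0$ outside $\bigcup K_\nu$. Then $w_k\to0$ weak-star in $W^{1,\infty}$, hence weakly in $X$.

For a closed ball $B\subset\mathbf M$ containing all the gradients, approximate $x\mapsto F'(x,\cdot)$ by simple functions in $L^1(K_\nu,C(B))$. The Riemann–Lebesgue lemma then gives

$$\int_{K_\nu}F'(x,\nabla w_k)\,dx\to\int_{K_\nu}\int_YF'(x,\nabla\varphi_{j(\nu)}(y))\,dy\,dx,$$

and both inequalities follow.

If $QF(\cdot,0)<F(\cdot,0)$ on a set of positive measure, take $\alpha=\int_\Omega F(x,0)\,dx$. For a test subnet of $(w_k)$, the measure $\mu[F]$ is absolutely continuous and has negative total mass. This proves the last assertion. ■

**Lemma 4.3** *If $F$ is admissible and $QF(\cdot,0)\in L^1$, then $\mu^a[F]\ge[QF(x,0)-F(x,0)]\,dx$ for every test net.*

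**Proof.** If $\min(m,n)=1$, choose a measurable $p(x)\in\partial^{\rm Fen}QF(x,0)$. Then $|p|\le\gamma_F$ and $F(x,\xi)\ge QF(x,0)+p(x)\cdot\xi$. The conclusion follows because $\int\phi\,p\cdot\nabla h_i\,dx\to0$ for every $\phi\in C(\overline\Omega)$.

Otherwise fix $\eta>0$ and a set $U$ as in (3); countably many such sets cover almost all of $\Omega$. Let $x_0\in U$ satisfy (3) and be a Lebesgue point of $a$ and of $F(\cdot,\xi)$ for all rational $\xi$. Put

$$b(x)=\sup_\xi\big(|F(x,\xi)-F(x_0,\xi)|-3\eta|\xi|\big).$$

For $|\xi|\ge2a(x_0)/\eta$, the expression in parentheses is at most $a(x)-a(x_0)$. The remaining $\xi$ form a bounded set, which is handled by finite rational nets and the Lipschitz property. Hence $\int_Kb\,dx=o(s^n)$ for $K=x_0+sY$ as $s\downarrow0$.

Let $\psi\in C_c^\infty(Y,[0,1])$ and $\phi=\psi((\cdot-x_0)/s)$. Since $\phi h_i\in W_0^{1,1}(K)$,

$$s^nQF(x_0,0)\le\int_KF(x_0,\nabla(\phi h_i))\,dx\le\int_KF(x,\nabla(\phi h_i))\,dx+3\eta\|\phi h_i\|+\int_Kb\,dx.$$

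Pass to the limit in $i$ by (5), divide by $s^n$ and let $s\downarrow0$. Write $d_\mu$ and $d_\lambda$ for the densities of $\mu^a[F]$ and $\lambda^a$. By the differentiation theorem for measures, for a.e. $x_0$,

$$QF(x_0,0)-F(x_0,0)\le d_\mu(x_0)\int_Y\psi+d_\lambda(x_0)\Big(2\gamma_F\int_Y\psi(1-\psi)+3\eta\Big).$$

Let $\psi\uparrow1$, and then let $\eta\downarrow0$ along a sequence. ■

**Lemma 4.4** *Assume* (N). *If $\mu^a[f_u]\ge0$ for all $u\in S$ and all test nets, then $J$ has property* (W) *on $S$.*

**Proof.** Take $r$ from Lemma 4.1(c). Given $u\in S$ and a weakly null net with $\|h_i\|\le r$, pass to a test subnet realizing $\liminf J(u+h_i)$. Along it, $\lim J(u+h_i)-J(u)=\mu[f_u](\overline\Omega)\ge-\varepsilon\lambda(\overline\Omega)$. ■

**Proof of Theorem 4.1.** If $\partial_LJ(u)\ne\emptyset$, then (N) holds by (F1), and (Q$_u$) holds by Lemmas 4.1(b) and 4.2. Conversely, (H), (Q$_u$) and Lemma 4.3 give $\mu^a[f_u]\ge0$ for all test nets. Lemma 4.4 and Theorem 3.1 then show that $\partial_LJ(u)\neq\emptyset$. ■

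*How can one check* (N)? The following cases cover the usual situations.

**Proposition 4.1** *Condition* (N) *holds in each of these cases:*

*(a) $f(x,0,\xi)\ge p(x)\cdot\xi-a(x)$ for some $p\in L^\infty$ and $a\in L^1$;*

*(b) $\min(m,n)=1$, and* (Q$_u$) *holds for some $u$;*

*(c) $X=W_0^{1,1}$, $f$ does not depend on $x$, and* (Q$_u$) *holds for some $u$.*

**Proof.** In each case $J_0(w)=\int_\Omega f(x,0,\nabla w)\,dx$ has a continuous affine minorant $\ell$ on $X$. This is clear in case (a). Case (b) reduces to (a) by choosing a measurable $p(x)\in\partial^{\rm Fen}f_u(x,0)$. In case (c), the envelope of $f(0,\cdot)$ is finite, and extending $w$ by zero to a cube containing $\Omega$ shows that $J_0$ is bounded below.

Let $\varepsilon>0$. The embedding of $X$ into $L^1$ is compact, so there is a finite set $\Gamma\subset X^*$ with

$$\gamma\|w\|_1\le\varepsilon\|w\|+\sum_{x^*\in\Gamma}|\langle x^*,w\rangle|\qquad\forall w\in X.$$

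Since $J(w)\ge J_0(w)-\gamma\|w\|_1$, the function $J-\ell+\varepsilon\|\cdot\|+\sum_\Gamma\langle x^*,\cdot\rangle^2$ is bounded below. Ekeland's principle gives a point of $\operatorname{Dom}\partial^F_{2\varepsilon}J$. ■

## 5 Coincidence and noncoincidence at a fixed point

In this section $f=f(x,\xi)$ does not depend on $z$. We first define the object that replaces the Fenchel subdifferential in Chieu's formula.

Let $g$ be $\gamma$-Lipschitz on $\mathbf M$ and quasiconvex at $\xi$. Then $Qg$ is finite, and

$$Qg(\eta)\ge g(\eta)-2\gamma|\eta-\xi|\qquad\forall\eta\in\mathbf M. \tag{6}$$

Put $g_{\varepsilon,\zeta}=Q(g+\varepsilon|\cdot-\zeta|)$ and

$$g^Q(\xi;A)=\limsup_{\substack{\varepsilon\downarrow0,\ t\downarrow0\\ (t+|\eta-\xi|+|\zeta-\xi|)/\varepsilon\to0}}\frac{g_{\varepsilon,\zeta}(\eta+tA)-g_{\varepsilon,\zeta}(\eta)}{t}.$$

As with Clarke's derivative, $g^Q(\xi;\cdot)$ is sublinear and bounded by $\gamma|\cdot|$. It is therefore the support function of the nonempty compact convex set

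$$\partial_Qg(\xi)=\{p\in\mathbf M:\ p\cdot A\le g^Q(\xi;A)\ \ \forall A\in\mathbf M\}.$$

If $g$ is not quasiconvex at $\xi$, we set $\partial_Qg(\xi)=\emptyset$.

The number $g_{\varepsilon,\zeta}(\eta)$ is concave in $\varepsilon$ and Lipschitz in $(\zeta,\eta)$, hence continuous for $\varepsilon>0$. So rational parameters suffice in the upper limit. In particular, under (Q$_u$), the function $f^Q(x,\nabla u(x);A)$ is measurable in $x$.

**Proposition 5.1** *One has $\partial_Qg(\xi)\subset\partial_Cg(\xi)$, with equality if $g$ is quasiconvex on $\mathbf M$. If $\min(m,n)=1$, then $\partial_Qg(\xi)=\partial^{\rm Fen}g(\xi)$.*

**Proof.** We may assume that $g$ is quasiconvex at $\xi$, since otherwise both $\partial_Qg(\xi)$ and $\partial^{\rm Fen}g(\xi)$ are empty.

Let $(\varepsilon_k,t_k,\eta_k,\zeta_k)$ realize $g^Q(\xi;A)$. Choose $\varphi_k$ optimal for $g_{\varepsilon_k,\zeta_k}(\eta_k)$ up to an error $\varepsilon_kt_k$, and put $\omega_k=\eta_k+\nabla\varphi_k$. Comparison with $\varphi=0$ and (6) give

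$$\int_Y|\omega_k-\zeta_k|\,dy\le|\eta_k-\zeta_k|+t_k+2\gamma|\eta_k-\xi|/\varepsilon_k\to0.$$

Thus $\omega_k\to\xi$ a.e. along a subsequence. Using $\varphi_k$ as a competitor at $\eta_k+t_kA$ bounds the $k$-th quotient by

$$\int_Y\frac{g(\omega_k+t_kA)-g(\omega_k)}{t_k}\,dy+\varepsilon_k(1+|A|).$$

Fatou's lemma gives $g^Q(\xi;A)\le g^\circ(\xi;A)$.

If $g$ is quasiconvex, then $g_{\varepsilon,\zeta}=g+\varepsilon|\cdot-\zeta|$. Take sequences $\eta_k,t_k$ realizing $g^\circ(\xi;A)$, with $\zeta_k=\xi$ and $\varepsilon_k=(t_k+|\eta_k-\xi|)^{1/2}$. This gives the opposite inequality.

If $p\in\partial^{\rm Fen}g(\xi)$, then $g_{\varepsilon,\xi}(\xi+tA)\ge g_{\varepsilon,\xi}(\xi)+tp\cdot A$, so $p\in\partial_Qg(\xi)$. If $\min(m,n)=1$, then $g_{\varepsilon,\zeta}$ is convex, and for $t\le1$ the quotient is at most $g(\eta+A)+\varepsilon|\eta+A-\zeta|-Qg(\eta)$. Hence $g^Q(\xi;A)\le g(\xi+A)-g(\xi)$, which gives the reverse inclusion. ■

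For $\sigma\in L^\infty(\Omega,\mathbf M)$, define $\nabla^*\sigma\in X^*$ by $\langle\nabla^*\sigma,h\rangle=\int_\Omega\sigma\cdot\nabla h\,dx$. For a multivalued mapping $S$, let

$$\nabla^*S=\{\nabla^*\sigma:\ \sigma\in L^\infty,\ \sigma(x)\in S(x)\text{ a.e.}\}.$$

Suppose that $S$ is measurable and bounded, with nonempty compact convex values and support function $s(x,\cdot)$. Then $\nabla^*S$ is convex and weak-star compact. By measurable selection, its support function is $h\mapsto\int_\Omega s(x,\nabla h)\,dx$.

**Theorem 5.1** *Let $f$ be independent of $z$ and let $u\in X$. Then*

$$\partial_AJ(u)=\partial_CJ(u)=\nabla^*\partial_Cf(\cdot,\nabla u). \tag{7}$$

*If* (H) *and* (N) *hold, then*

$$\partial_LJ(u)=\nabla^*\partial_Qf(\cdot,\nabla u), \tag{8}$$

*and $\partial_LJ(u)=\partial_AJ(u)$ if and only if $\partial_Qf(x,\nabla u(x))=\partial_Cf(x,\nabla u(x))$ for a.e. $x$.*

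The following lemma replaces decomposability. Its chessboard argument is familiar from the Lebesgue space theory [21], and its cut-off is that of [2]. The constant $c_n$ depends only on $n$.

**Lemma 5.1** *Let $(G_j)$ be a countable family of $\beta$-Lipschitz integrands, let $s_j>0$, and let $\sigma\in L^\infty(\Omega,\mathbf M)$. Suppose that for a.e. $x$ and all $A$,*

$$\sigma(x)\cdot A\le\sup\Big\{\frac{G_j(x,\eta+tA)-G_j(x,\eta)}t:\ j,\ t>0,\ |\eta|<s_j,\ |\eta+tA|<s_j\Big\}. \tag{9}$$

*Given $M$ and $\tau>0$, there are finitely many disjoint open cubes $K_\nu\Subset\Omega$, indices $j(\nu)$, and $v\in C_c^\infty(\bigcup K_\nu,\mathbf R^m)$ with*

$$\|v\|_{W^{1,1}(K_\nu)}\le c_ns_{j(\nu)}|K_\nu|$$

*and with the following property. If $G$ is a $\beta$-Lipschitz integrand equal to $G_{j(\nu)}$ over each $K_\nu$, then for all sufficiently small $l\in M$,*

$$\int_\Omega G(x,\nabla v+\nabla l)\,dx\ge\int_\Omega G(x,\nabla v)\,dx+\langle\nabla^*\sigma,l\rangle-\tau\|l\|. \tag{10}$$

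**Proof.** Let $N_j$ be the set of $\eta$ with $|\eta|<s_j$ at which $G_j(x,\cdot)$ is differentiable for a.e. $x$. By the theorems of Rademacher and Fubini, $N_j$ has full measure in that ball. Choose a countable set $D_j\subset N_j$ whose image under $\eta\mapsto\nabla_\xi G_j(\cdot,\eta)$ is $L^1$-dense in the image of $N_j$. Enumerate the pairs $(j,\eta)$ with $\eta\in D_j$ as $(j_k,\eta_k)$, and put

$$p_k=\nabla_\xi G_{j_k}(\cdot,\eta_k),\qquad S(x)=\overline{\rm co}\,\{p_k(x):k\ge1\}.$$

For each $\eta\in N_j$ we have $\nabla_\xi G_j(x,\eta)\in S(x)$ a.e. By Fubini's theorem, for a.e. $x$ this inclusion holds for all $j$ and a.e. $\eta$ with $|\eta|<s_j$. Hence the quotients in (9) are bounded by the support function of $S(x)$, and $\sigma(x)\in S(x)$ a.e.

Let $\mathcal P$ be the set of functions that, for some dyadic generation, agree with one of the $p_k$ on each cube of that generation. Alternating two members of $\mathcal P$ on finer and finer chessboards gives their midpoint as a weak-star limit. So the weak-star closure of $\mathcal P$ is convex.

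Approximating measurable partitions by dyadic ones shows that the support function of $\mathcal P$ at $A\in L^1(\Omega,\mathbf M)$ is $\int_\Omega\sup_kp_k\cdot A\,dx$. By separation, $\sigma$ lies in the weak-star closure of $\mathcal P$. Choose $p\in\mathcal P$ with

$$|\langle\nabla^*(p-\sigma),l\rangle|\le\tau\|l\|/3\qquad\forall l\in M.$$

Let $K_\nu=x_\nu+sY$, with $s\le1$, be the cubes of a fine generation that are relatively compact in $\Omega$. We have $p=p_{k(\nu)}$ on $K_\nu$ for some $k(\nu)$, and we put $j(\nu)=j_{k(\nu)}$. Take $\psi\in C_c^\infty(Y,[0,1])$ equal to $1$ on a concentric cube of measure close to $1$, with $\int|\nabla\psi|\le3n$. Define

$$v(x)=\psi\Big(\frac{x-x_\nu}s\Big)\,\eta_{k(\nu)}(x-x_\nu)\qquad\text{on }K_\nu.$$

The required bound on $v$ follows from $|\eta_{k(\nu)}|<s_{j(\nu)}$.

Let $E$ be the complement in $\Omega$ of the inner cubes, on which $\nabla v=\eta_{k(\nu)}$. The measure of $E$ can be made arbitrarily small. Since $M$ is finite dimensional, we may arrange that $2\beta\int_E|\nabla l|\le\tau\|l\|/3$ on $M$.

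For a.e. $x\notin E$, the function $G(x,\cdot)$ has gradient $p(x)$ at $\nabla v(x)$. By dominated convergence, the Lipschitz function $l\mapsto\int_{\Omega\setminus E}G(x,\nabla v+\nabla l)\,dx$ on $M$ is Gâteaux, hence Fréchet, differentiable at $0$. Its derivative is $l\mapsto\int_{\Omega\setminus E}p\cdot\nabla l\,dx$. Adding the three errors gives (10). ■

**Proof of Theorem 5.1.** Replacing $f$ by $f_u$, we may assume that $u=0$.

*Step 1: formula (7).* Fatou's lemma gives $J^\circ(0;h)\le\int_\Omega f^\circ(x,0;\nabla h)\,dx$. Hence $\partial_AJ(0)\subset\partial_CJ(0)\subset\nabla^*\partial_Cf(\cdot,0)$.

Conversely, if $\sigma(x)\in\partial_Cf(x,0)$ a.e., then (9) holds for the single integrand $f$ and any radius $s>0$. Lemma 5.1 and (F3) give $\nabla^*\sigma\in\partial_AJ(0)$.

*Step 2: the inclusion $\subset$ in (8).* Let $u^*\in\partial_LJ(0)$. Condition (Q$_0$) holds by Theorem 4.1. Take $u_k\to0$ and $u_k^*\in\partial^F_{\varepsilon_k'}J(u_k)$ with $\varepsilon'_k\to0$ and $u_k^*\to u^*$ weak-star. Choose $\varepsilon_k>\varepsilon_k'$ with $\varepsilon_k\to0$ and $\|u_k\|/\varepsilon_k\to0$. Passing to a subsequence, we may assume that $\nabla u_k/\varepsilon_k\to0$ a.e.

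Fix $k$ and put

$$F_q(x,\xi)=f(x,\xi)+q\,\varepsilon_k|\xi-\nabla u_k(x)|\quad(q=1,2),\qquad g_k=QF_2.$$

Apply Lemmas 4.1(a) and 4.2 to $f_{u_k}+\varepsilon_k|\xi|$. They show that $QF_1(x,\nabla u_k)=f(x,\nabla u_k)$ a.e. The same equality then holds for $g_k$.

Fix $h\in X$ and $t>0$. Apply Lemma 4.2 to $F_2(x,\nabla u_k+t\nabla h+\cdot)$ with

$$\alpha=\int_\Omega g_k(x,\nabla u_k+t\nabla h)\,dx+\varepsilon_kt.$$

Let $(w_j)$ be the resulting sequence and put $h_j=th+w_j$. Then

$$\lim_j\big[J(u_k+h_j)+2\varepsilon_k\|\nabla h_j\|_1\big]<\alpha\le J(u_k)+(\gamma+2\varepsilon_k)t\|h\|+\varepsilon_kt,$$

$$\lim_j\big[J(u_k+h_j)+\varepsilon_k\|\nabla h_j\|_1\big]\ge\int_\Omega QF_1(x,\nabla u_k+t\nabla h)\,dx\ge J(u_k)-(\gamma+\varepsilon_k)t\|h\|.$$

Subtracting, and using $w_j\to0$ in $L^1$, we find that $\limsup_j\|h_j\|=O(t)$ for fixed $k$ and $h$. So for small $t$ and large $j$,

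$$J(u_k+h_j)\ge J(u_k)+\langle u_k^*,h_j\rangle-\varepsilon_k\|h_j\|.$$

Letting $j\to\infty$ gives $\alpha\ge J(u_k)+t\langle u_k^*,h\rangle-\varepsilon_kt\|h\|$. We can therefore choose $t_k\in(0,\varepsilon_k^2)$ with

$$\langle u_k^*,h\rangle\le\int_\Omega\frac{g_k(x,\nabla u_k+t_k\nabla h)-g_k(x,\nabla u_k)}{t_k}\,dx+\varepsilon_k(1+\|h\|).$$

For a.e. $x$, the parameters $\varepsilon=2\varepsilon_k$, $t=t_k$ and $\eta=\zeta=\nabla u_k(x)$ are allowed in the definition of $f^Q(x,0;\cdot)$. Fatou's lemma yields $\langle u^*,h\rangle\le\int_\Omega f^Q(x,0;\nabla h)\,dx$. As $h$ is arbitrary, $u^*\in\nabla^*\partial_Qf(\cdot,0)$.

*Step 3: preparation for the reverse inclusion.* Let $\sigma(x)\in\partial_Qf(x,0)$ a.e. Then (Q$_0$) holds and $|\sigma|\le\gamma$. Fix $\varepsilon\in(0,1)$, a subspace $M$, and a continuous projection $P$ onto $M$. Put $\tau=\varepsilon/(1+\|P\|)$.

By Lemma 4.1(c), choose $r\in(0,\varepsilon)$ such that

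$$\mu^s[f]\ge-\varepsilon\lambda^s\qquad\text{for all test nets with }\lambda(\overline\Omega)\le2r. \tag{11}$$

Then choose $\delta\in(0,\varepsilon)$ with $(2\gamma c_n+c_n+1)|\Omega|\,\delta\le r/8$.

Let $(\varepsilon_j,\zeta_j)$ run over the rational pairs with $0<\varepsilon_j<\delta$ and $|\zeta_j|<\delta\varepsilon_j$. Put

$$G_j=Q(f+\varepsilon_j|\cdot-\zeta_j|),\qquad s_j=\delta\varepsilon_j.$$

These are $(\gamma+1)$-Lipschitz integrands, and (9) holds by the definition of $f^Q$. Let $K_\nu$, $j(\nu)$ and $v$ be given by Lemma 5.1.

Define $(e,\zeta)=(\varepsilon_{j(\nu)},\zeta_{j(\nu)})$ on $K_\nu$, and $(e,\zeta)=(\delta,0)$ elsewhere. Put $\kappa=\min e>0$. The bound on $v$ and the choice of $\delta$ give

$$\|v\|+\|\zeta\|_1\le\frac r8,\qquad\int_\Omega\Big(\frac{2\gamma|\nabla v|}e+|\nabla v-\zeta|\Big)dx\le\frac r8. \tag{12}$$

For $t\in\{0,\kappa\}$, put

$$F^t(x,\xi)=f(x,\xi)+(e(x)-t)|\xi-\zeta(x)|,\qquad I^t(w)=\int_\Omega QF^t(x,\nabla w)\,dx.$$

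The integrands $F^t$ are admissible. The functionals $I^t$ are finite and $(\gamma+1)$-Lipschitz.

Since $F^\kappa=(1-\kappa/e)F^0+(\kappa/e)f$, the concavity of $Q$ and (6) give

$$QF^\kappa\ge QF^0-\frac\kappa e\,(QF^0-Qf)\ge QF^0-\frac\kappa e\,\big(2\gamma|\xi|+e|\xi-\zeta|\big).$$

By (12),

$$I^\kappa(v)\ge I^0(v)-\kappa r/8. \tag{13}$$

Finally choose $0<\rho\le\kappa r/(8\gamma+8)$ such that (10) holds for $G=QF^0$ and $\|l\|\le\rho$. Put $\theta=\tau\rho$, so that $\theta\le\kappa r/8$.

*Step 4: application of Lemma 3.1.* Apply Lemma 4.2 to $F^0(x,\nabla v+\cdot)$ with $\alpha=I^0(v)+\theta$. Let $(w_k)$ be the resulting sequence and let $R=\sup_k\|\nabla w_k\|_\infty$. Define

$$C=\{h\in X:\ \|h\|\le r,\ \|Ph\|\le\rho\},$$

$$\Psi(h)=\int_\Omega\big[F^0(x,\nabla v+\nabla h)+\varepsilon(|\nabla h|-R)^+\big]dx-I^0(v)-\langle\nabla^*\sigma,h\rangle+2\tau\|Ph\|.$$

The term containing $R$ vanishes on the sequence $(w_k)$. Its role is to offset the negative singular energy allowed by (11).

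We have $Pw_k\to0$ and $\lim\Psi(w_k)<\theta$. Since $F^0-F^\kappa=\kappa|\xi-\zeta|$, Lemma 4.2 and (13) give

$$\kappa\lim_k\|\nabla v+\nabla w_k-\zeta\|_1\le I^0(v)+\theta-I^\kappa(v)\le\kappa r/4.$$

By (12), $\limsup\|w_k\|\le3r/8$. So $w_k\in C$ for large $k$, and hypothesis (a) of Lemma 3.1 holds.

To check (b), let $(h_i)$ be a net in the boundary of $C$ converging weakly to $l\in M$. Then $Ph_i\to l$ and $\|l\|\le\rho$. Pass to a subnet that realizes $\liminf\Psi(h_i)$ and for which $(h_i-l)$ is a test net. It has $\lambda(\overline\Omega)\le2r$.

For $t\in\{0,\kappa\}$, consider the integrand

$$F(x,\xi)=F^t(x,\nabla v+\nabla l+\xi)+\varepsilon(|\nabla l+\xi|-R)^+.$$

It differs from $f(x,\xi)+(e-t)|\xi|+\varepsilon|\xi|$ by at most an integrable function of $x$. Hence $\mu^s[F]\ge0$, by (11). Its second term is nonnegative, so Lemma 4.3 applied to its first term gives

$$\mu^a[F]+F(x,0)\,dx\ge QF^t(x,\nabla v+\nabla l)\,dx.$$

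Adding the two parts,

$$\lim_i\int_\Omega\big[F^t(x,\nabla v+\nabla h_i)+\varepsilon(|\nabla h_i|-R)^+\big]dx\ge I^t(v+l). \tag{14}$$

After a further passage to a subnet, one of two cases occurs.

- If $\|Ph_i\|=\rho$ for all $i$, then $\|l\|=\rho$. By (14) with $t=0$ and (10), $\lim\Psi(h_i)\ge-\tau\rho+2\tau\rho=\theta$.
- If $\|h_i\|=r$ for all $i$, then $\|h_i\|_1\to\|l\|_1\le\rho$, and (12) gives $\liminf\|\nabla v+\nabla h_i-\zeta\|_1\ge7r/8-\rho$. By (14) with $t=\kappa$ and (13),
$$\lim\Psi(h_i)\ge\kappa\Big(\frac{7r}8-\rho\Big)-\frac{\kappa r}8-(\gamma+1)\rho-\gamma\rho\ge\frac{\kappa r}2\ge\theta.$$

Lemma 3.1 now gives $h\in C$ and $h^*\in\partial^F_\varepsilon\Psi(h)\cap M^\perp$. The function $\Psi-J(v+\cdot)+\nabla^*\sigma$ is $4\varepsilon$-Lipschitz. Therefore

$$\nabla^*\sigma+h^*\in\partial^F_{5\varepsilon}J(v+h),\qquad\|v+h\|<2\varepsilon.$$

By (F2), $\nabla^*\sigma\in\partial_LJ(0)$. This proves (8).

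*Step 5: the coincidence criterion.* Sufficiency follows from (7) and (8). If $\partial_LJ(0)=\partial_AJ(0)$, this set is nonempty, so (Q$_0$) holds. Comparing support functions gives

$$\int_\Omega\big[f^\circ(x,0;\nabla h)-f^Q(x,0;\nabla h)\big]dx=0\qquad\forall h\in X.$$

The integrand is nonnegative by Proposition 5.1, so it vanishes a.e. Take $h(x)=Ax$ on the members of a compact exhaustion of $\Omega$, with $A$ rational. This gives $f^Q(x,0;\cdot)=f^\circ(x,0;\cdot)$ for a.e. $x$. ■

## 6 Coincidence on a dense set

The integrand may again depend on $(x,z,\xi)$.

**Theorem 6.1** *The following assertions are equivalent:*

*(a) $\partial_LJ(u)\neq\emptyset$ for all $u$ in a dense subset of $X$;*

*(b) $\partial_LJ(u)=\partial_AJ(u)$ for all $u$ in a dense subset of $X$;*

*(c) $\partial_LJ(u)=\partial_AJ(u)$ for all $u\in X$;*

*(d) $J$ has property* (W) *on $X$.*

*They imply*

*(e) condition* (N) *holds, and $f(x,z,\cdot)$ is quasiconvex for a.e. $x$ and all $z$.*

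*Under* (H), *all five assertions are equivalent.*

**Proof.** Theorem 3.1 gives (d) $\Rightarrow$ (c). The implications (c) $\Rightarrow$ (b) $\Rightarrow$ (a) hold because $\partial_AJ$ has nonempty values.

Assume (a). By (F1), $\partial_LJ(u)\neq\emptyset$ for every $u$, and (N) holds. Lemmas 4.1(b) and 4.4 give (d).

By Theorem 4.1, (Q$_u$) also holds for every $u$. Take $u(x)=a+\xi x$ on the members of a compact exhaustion of $\Omega$, with $a$ and $\xi$ rational. For a.e. $x$ we get $Qf(x,\cdot,\cdot)=f(x,\cdot,\cdot)$ on the dense set of points $(a+\xi x,\xi)$. Both functions are then Lipschitz in $(z,\xi)$, so they agree everywhere. This proves (e).

Under (H), Theorem 4.1 gives (e) $\Rightarrow$ (a). ■

**Remark 6.1** Suppose that $\min(m,n)=1$, or that $X=W_0^{1,1}$ and $f$ is independent of $x$. Then (H) holds. If (N) fails, Proposition 4.1 shows that no $u$ satisfies (Q$_u$). In that event $\partial_LJ$ and the right-hand side of (8) are everywhere empty, and $f$ is not quasiconvex. So in these two cases Theorems 4.1, 5.1 and 6.1 hold with all mention of (H) and (N) deleted.

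In particular, we obtain a characterization of Morrey's condition.

**Corollary 6.1** *A Lipschitz function $g:\mathbf R^{m\times n}\to\mathbf R$ is quasiconvex if and only if the limiting and approximate subdifferentials of $u\mapsto\int_\Omega g(\nabla u)\,dx$ agree on a dense subset of $W_0^{1,1}(\Omega,\mathbf R^m)$.*

For the examples, let $m=n=2$ and $\Omega=(0,1)^2$. Müller [25] constructed a quasiconvex, positively 1-homogeneous, nonconvex function $g_0:\mathbf M\to[0,\infty)$. Being quasiconvex of linear growth, it is $\gamma$-Lipschitz for some $\gamma$. Since it is not convex, a suitable translate $g$ of $g_0$ and a suitable matrix $A$ satisfy

$$d:=2g(0)-g(A)-g(-A)>0.$$

*Does nonregularity still prevent coincidence, as it does in $L^1$?* It does not.

**Example 6.1** Let $f=g_0$. The directional derivative of $g_0$ at $0$ is $g_0$ itself, so $g_0$ is not regular at $0$. Nevertheless $\partial_LJ(0)=\partial_AJ(0)$, by Proposition 4.1(a) and Theorem 6.1.

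Chieu's identity fails here too. By (7), the support function of $\partial_LJ(0)$ is $h\mapsto\int_\Omega g_0^\circ(0;\nabla h)\,dx$. Fréchet subgradients at $0$ are bounded above by $h\mapsto\int_\Omega g_0(\nabla h)\,dx$, which is strictly smaller for some $h$.

*Can* (H) *or* (N) *be dropped?* Neither can. In both examples below we use the fact that $\partial^F_\varepsilon J(w)\ne\emptyset$, with $\varepsilon>0$, implies

$$J(w+h)+J(w-h)-2J(w)\ge-3\varepsilon\|h\|\qquad\text{for all small }h. \tag{15}$$

**Example 6.2** Let $T\subset(0,1)$ be compact and nowhere dense, with positive measure. Put $E=T\times T$ and $f(x,\xi)=\mathbf 1_E(x)g(\xi)$. This integrand is quasiconvex and nonnegative, so (N) holds. We show that $\partial_LJ(0)=\emptyset$.

Suppose that $\partial^F_\varepsilon J(w)\ne\emptyset$. Since $T$ is nowhere dense, there are arbitrarily fine square grids whose lines miss $E$. For each square $K$ of such a grid that meets $E$, the cut-off of Lemma 5.1 gives $h_K\in C_c^\infty(K,\mathbf R^2)$ with $\nabla h_K=A$ on $E\cap K$ and $\|h_K\|\le c|K|$. Here $c$ depends only on $A$.

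For $h=h_K$, the left side of (15) is at most $-d\,|E\cap K|+4\gamma\int_K|\nabla w|$. Summing over $K$ gives

$$d\,|E|\le4\gamma\|w\|+3c\varepsilon.$$

By (F1), $\partial_LJ(0)=\emptyset$.

This functional is sequentially weakly lower semicontinuous by the theorem of Acerbi and Fusco [1]. So nets cannot be replaced by sequences in Theorem 3.1.

**Example 6.3** Take disjoint open squares $K_k\Subset\Omega$ shrinking to a point. Let $K_k'$ be the concentric square of half the side, and put $t_k=1/(k|K_k'|)$. Define

$$f(x,\xi)=t_k\big(g(\xi/t_k)-g(0)\big)\quad\text{on }K_k',\qquad f=0\quad\text{elsewhere}.$$

This integrand is Lipschitz and quasiconvex, and it satisfies (H).

Choose $h_k\in C_c^\infty(K_k,\mathbf R^2)$ with $\nabla h_k=t_kA$ on $K_k'$ and $\|h_k\|\le c/k$. If $\partial^F_\varepsilon J(w)\neq\emptyset$, then (15) gives, for large $k$,

$$d\le4\gamma k\int_{K_k}|\nabla w|\,dx+3c\varepsilon.$$

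The integrals on the right are summable in $k$, so $d\le3c\varepsilon$. Hence (N) fails and $\partial_LJ$ is empty everywhere.

## 7 Application to Bolza functionals and to integral functionals on $L^1$

When $n=1$, (1) is the integral cost of a Bolza problem. The results above, together with Remark 6.1 and Proposition 5.1, give the following statement. It covers these costs as well as scalar multiple integrals.

**Corollary 7.1** *Let $\min(m,n)=1$, and let $f$ be measurable in $x$ and globally Lipschitz as in Section 2.*

*(a) $\partial_LJ(u)\ne\emptyset$ if and only if $u$ satisfies the Weierstrass condition, that is, $f(x,u(x),\cdot)$ has a Fenchel subgradient at $\nabla u(x)$ for a.e. $x$.*

*(b) $\partial_LJ=\partial_AJ$ on a dense set, or equivalently on $X$, if and only if $f(x,z,\cdot)$ is convex for a.e. $x$ and all $z$.*

*(c) If $f$ is independent of $z$, then $\partial_LJ(u)=\nabla^*\partial^{\rm Fen}f(\cdot,\nabla u)$. This set equals $\partial_AJ(u)$ if and only if $\partial^{\rm Fen}f(x,\nabla u(x))=\partial_Cf(x,\nabla u(x))$ a.e.*

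Thus global coincidence for the Bolza cost on $W^{1,1}$ requires convexity in the velocity alone. For the associated functional on $L^1\times L^1$, it requires joint convexity in state and velocity [18, Theorem 4.4].

**Remark 7.1** Let $I_f$ be a Lipschitz integral functional on $L^1(T,\mathbf R^m)$, where $(T,\mu)$ is a nonzero, complete, $\sigma$-finite, atomless measure space with separable $L^1$. By Giner's result recalled in [18, Theorem 4.1], the functions $f(t,\cdot)$ are uniformly Lipschitz.

Choose $\varrho>0$ with $\int\varrho\,d\mu=1$. Replace $\mu$, $y$ and $f(t,\xi)$ by $\varrho\mu$, $y/\varrho$ and $f(t,\varrho\xi)/\varrho$. Carathéodory's theorem [14, §41] identifies the resulting measure algebra with that of $(0,1)$. This identification transports measurable maps into Polish spaces, in particular $t\mapsto f(t,\cdot)\in C(\mathbf R^m)$.

Finally, $u\mapsto u'$ is an isomorphism of $X=\{u\in W^{1,1}((0,1),\mathbf R^m):u(0)=0\}$ onto $L^1$, and both subdifferentials are invariant under isomorphisms.

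Corollary 7.1(b) then becomes [18, Theorem 4.4]. Formulas (7) and (8) become those of Giner [11] and Chieu [5] for Lipschitz functionals. Since $\partial^{\rm Fen}f=\partial_Cf$ at a point implies regularity there, Corollary 7.1(c) contains the noncoincidence assertion of [18, Theorem 4.2].

## References

[1] E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Rational Mech. Anal., 86 (1984), 125-145.

[2] G. Alberti, A Lusin type theorem for gradients, J. Funct. Anal., 100 (1991), 110-118.

[3] L. Ambrosio, G. Dal Maso, On the relaxation in $BV(\Omega;\mathbf R^m)$ of quasi-convex integrals, J. Funct. Anal., 109 (1992), 76-97.

[4] B. Benešová, S. Krömer, M. Kružík, Boundary effects and weak* lower semicontinuity for signed integral functionals on BV, arXiv:1405.0449.

[5] N. H. Chieu, The Fréchet and limiting subdifferentials of integral functionals on the spaces $L_1(\Omega,E)$, J. Math. Anal. Appl., 360 (2009), 704-710.

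[6] F. H. Clarke, Multiple integrals of Lipschitz functions in the calculus of variations, Proc. Amer. Math. Soc., 64 (1977), 260-264.

[7] B. Dacorogna, Direct Methods in the Calculus of Variations, 2nd ed., Springer, New York (2008).

[8] I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), 324-353.

[9] P. Evgeniev, Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces, arXiv:2612.11621.

[10] I. Fonseca, S. Müller, Quasi-convex integrands and lower semicontinuity in $L^1$, SIAM J. Math. Anal., 23 (1992), 1081-1098.

[11] E. Giner, Subdifferential regularity and characterizations of the Clarke subgradients of integral functionals, J. Nonlinear Convex Anal., 9 (2008), 25-36.

[12] E. Giner, Clarke and limiting subdifferentials of integral functionals, J. Convex Anal., 24 (2017), 661-678.

[13] E. Giner, J.-P. Penot, Subdifferentiation of integral functionals, Math. Program., 168 (2018), 401-431.

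[14] P. R. Halmos, Measure Theory, Van Nostrand, New York (1950).

[15] A. D. Ioffe, Approximate subdifferentials and applications 2, Mathematika, 33 (1986), 111-128.

[16] A. D. Ioffe, Approximate subdifferentials and applications 3, Mathematika, 36 (1989), 1-38.

[17] A. D. Ioffe, R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, Calc. Var. Partial Differential Equations, 4 (1996), 59-87.

[18] A. Jourani, L. Thibault, Noncoincidence of approximate and limiting subdifferentials of integral functionals, SIAM J. Control Optim., 49 (2011), 1435-1453.

[19] D. Kinderlehrer, P. Pedregal, Characterizations of Young measures generated by gradients, Arch. Rational Mech. Anal., 115 (1991), 329-365.

[20] J. Kristensen, F. Rindler, Relaxation of signed integral functionals in BV, Calc. Var. Partial Differential Equations, 37 (2010), 29-62.

[21] P. Mehlitz, G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, Set-Valued Var. Anal., 26 (2018), 449-467.

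[22] N. G. Meyers, Quasi-convexity and lower semi-continuity of multiple variational integrals of any order, Trans. Amer. Math. Soc., 119 (1965), 125-149.

[23] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin (2006).

[24] C. B. Morrey, Quasi-convexity and the lower semicontinuity of multiple integrals, Pacific J. Math., 2 (1952), 25-53.

[25] S. Müller, On quasiconvex functions which are homogeneous of degree 1, Indiana Univ. Math. J., 41 (1992), 295-301.

[26] J.-P. Penot, Image space approach and subdifferentials of integral functionals, Optimization, 60 (2011), 69-87.
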